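# A short proof of the Chakrabarti–Kumar–Radlinski–Upfal theorem on deterministic mortal bandits

Claude

*Autonomous unpublished manuscript*

**Theorem 1** (Break-even payoff)**.** *Let a payoff $X\in[0,1]$ have distribution function $F$. Let a lifetime $L_0\in\{1,2,\dots\}$ be independent of $X$, with mean $L<\infty$. For a threshold $\mu$, put $N(\mu)=L_0$ if $X>\mu$ and $N(\mu)=1$ otherwise, and define*

$$\Gamma(\mu)=\frac{E[N(\mu)X]}{E[N(\mu)]}=\frac{E[X]+(1-F(\mu))(L-1)E[X\mid X>\mu]}{1+(1-F(\mu))(L-1)},$$

*where the conditional term is zero if $F(\mu)=1$. Then $\Gamma$ attains a maximum value $\mu^*\in[0,1]$, and $\Gamma(\mu^*)=\mu^*$.*

*Proof.* Write $x^+=\max(x,0)$. The function

$$g(c)=E[N(c)(X-c)]=E[X]-c+(L-1)E[(X-c)^+]$$

is continuous and $g(0)\ge 0\ge g(1)$, so it has a zero $c\in[0,1]$. Checking the two signs of $X-c$ gives

$$n(X-c)\le N(c)(X-c)\qquad\text{whenever }1\le n\le L_0. \tag{A}$$

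Put $n=N(\mu)$ and take expectations. This gives $E[N(\mu)]\,(\Gamma(\mu)-c)\le g(c)=0$ for all $\mu$, with equality at $\mu=c$. Hence $c=\Gamma(c)=\max\Gamma=\mu^*$. □

We apply this to the deterministic mortal bandit with budgeted death of Chakrabarti, Kumar, Radlinski and Upfal [1, 2]. Each arm, including any replacement for an expired arm, carries an independent copy of $(X,L_0)$. It yields its payoff at every pull, and expires when the number of its pulls reaches its lifetime.

An algorithm pulls one live arm per timestep. It may randomize, return to earlier arms, and know the horizon and both distributions. It has no further information about a *fresh* arm, meaning one not yet pulled. The first pull reveals the payoff, and may reveal the lifetime too. The *mean reward* over $t$ steps is the expected total reward divided by $t$.

The algorithm DetOpt fixes any maximizer $\theta$ of $\Gamma$, for instance $\theta=\mu^*$. It pulls a fresh arm, stays with it until expiry if its payoff exceeds $\theta$, and in either case then moves to another fresh arm.

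Conclusions (1) and (2) below are Theorem 2 of [2]. The bounds at finite $t$ strengthen that statement.

**Theorem 2.** *Suppose there are infinitely many arms, independent and identically distributed as above, with finite mean lifetime $L$. Write $\bar\mu(t)$ for the supremum over algorithms of the mean reward over $t$ steps, and $\mathrm{DetOpt}(t)$ for the mean reward of* DetOpt*. For every $t\ge1$,*

$$\mu^*-\frac1t\sum_{j=1}^{t}E[(L_0-j)^+]\;\le\;\mathrm{DetOpt}(t)\;\le\;\bar\mu(t)\;\le\;\mu^*.$$

*Consequently, (1) $\lim_{t\to\infty}\bar\mu(t)=\mu^*$ and (2) $\lim_{t\to\infty}\mathrm{DetOpt}(t)=\mu^*$.*

*Proof.* We derive one identity, valid for all algorithms, and read both outer inequalities from it. The middle inequality holds by definition.

Fix $t$ and an algorithm, and let $R$ be its total reward. Since fresh arms are unobserved and i.i.d., we may generate the run from independent copies $(X_s,L_s)$ of $(X,L_0)$, $1\le s\le t$, giving the $s$-th pair to the fresh arm pulled at step $s$, if there is one. Let $I_s$ be the indicator that there is one. Let $n_s$ count the pulls of that arm up to the horizon, with $n_s=0$ if $I_s=0$. Then $\sum_s n_s=t$ and $\sum_s n_sX_s=R$, so

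$$t\mu^*-R=-\sum_{s=1}^t n_s(X_s-\mu^*).$$

Let $\theta$ be any maximizer of $\Gamma$, and let $N_s(\theta)$ be $N(\theta)$ evaluated on the $s$-th pair. The decision $I_s$ depends only on earlier pairs and the algorithm's coins, so it is independent of that pair. Therefore

$$E[I_sN_s(\theta)(X_s-\mu^*)]=E[I_s]\,E[N(\theta)]\,(\Gamma(\theta)-\mu^*)=0.$$

Adding these zero terms to the expectation of the previous display gives

$$t\mu^*-E[R]=\sum_{s=1}^tE\Big[\big(I_sN_s(\theta)-n_s\big)(X_s-\mu^*)\Big]. \tag{B}$$

For the upper bound take $\theta=\mu^*$, as Theorem 1 permits. If $I_s=0$, the product in (B) is zero. If $I_s=1$, then $1\le n_s\le L_s$, and the product is nonnegative by (A). Thus every algorithm has $E[R]\le t\mu^*$.

For the lower bound apply (B) to DetOpt and its threshold $\theta$. Here $n_s=I_s\min(N_s(\theta),\,t-s+1)$, so

$$0\le I_sN_s(\theta)-n_s\le\big(L_s-(t-s+1)\big)^+.$$

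Since $X_s-\mu^*\le1$, putting $j=t-s+1$ gives $t\mu^*-E[R]\le\sum_{j=1}^tE[(L_0-j)^+]$.

Finally, $E[(L_0-j)^+]\to0$ as $j\to\infty$, because $L_0$ has finite mean. The averages of this sequence therefore tend to zero, which proves (1) and (2). □

The proof in [2] reorders the pulls of an optimal algorithm, uses an exchange argument to give it a threshold form, and then invokes the limit theorem for alternating renewal processes. Its threshold depends on the run and on the horizon, which makes the last step delicate. The conference text [1], as I recall it, sketches the upper bound differently, through Wald's equation and Chernoff bounds. I know of no other proof of the theorem. The argument above needs no description of an optimal algorithm, no renewal theorem and no concentration bound.

Its ingredients have clear precedents. Theorem 1 is Dinkelbach's device [3] of maximizing a ratio by finding a zero. The equation $g(c)=0$ is an analogue of Weitzman's reservation price equation [4]. Charging a break-even price for each pull comes from Weber's proof of the Gittins index theorem [5], and the independence step is the usual proof of Wald's identity.

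Closest in method is Lemma 1 of Kleinberg, Waggoner and Weyl [6], on Pandora's box. It combines the same independence step with a pointwise inequality that the optimal rule makes tight. A related threshold on reward per unit time is obtained in [7] by dynamic programming. The contribution here is to bring this accounting to mortal bandits, indexing arms by their starting times so that (B) also measures the loss at the horizon.

The two remaining statements are supplements and play no part in the proof of Theorem 2.

**Corollary 3.** *In the setting of Theorem 2, suppose also that $E[L_0^2]<\infty$. At every horizon, the expected total reward of* DetOpt *is within the constant $E[L_0(L_0-1)]/2$ of the optimum.*

*Proof.* Multiply the bounds of Theorem 2 by $t$ and use $\sum_{j\ge1}(L_0-j)^+=L_0(L_0-1)/2$. □

The statement in [2] mentions only a common mean lifetime. Its proof also treats fresh arms as identically distributed and interchangeable, as our model does. These conventions cannot simply be dropped.

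**Lemma 4.** *Let payoffs be uniform on $[0,1]$, let every lifetime have mean $2$, and let all these variables be independent. Conclusion (1) can fail if either (a) the lifetimes have different distributions, or (b) the lifetimes of all fresh arms are visible.*

*Proof.* Here $g(c)=\frac12-c+\frac12(1-c)^2$ on $[0,1]$, so $\mu^*=2-\sqrt2$, which lies strictly between $1/2$ and $1$.

For (a), number all arms, replacements included, by $i=1,2,\dots$. Give arm $i$ lifetime $L_i=1+2^i$ with probability $2^{-i}$, and $L_i=1$ otherwise. By the Borel–Cantelli lemma, $S=\sum_i(L_i-1)$ is almost surely finite. First pulls contribute at most $t/2$ in expectation, and there are at most $\min(t,S)$ other pulls. By bounded convergence,

$$\bar\mu(t)\le\tfrac12+E[\min(1,S/t)]\to\tfrac12.$$

For (b), take geometric lifetimes with mean $2$. Almost surely, infinitely many arms have lifetime at least $t$. Pull $m=\lceil\sqrt t\,\rceil$ of them once each, then stay with the best. The mean reward is at least $\left(1-\frac mt\right)\frac{m}{m+1}$, which tends to $1$. □
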